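\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}
\title{Outliers of Perturbed i.i.d.\ Random Matrices: a Resolvent Criterion and the Sharp Rank Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a large i.i.d.\ random matrix is perturbed by an independent matrix of bounded rank and norm, its outliers converge to those of the perturbation. We determine how far the rank may grow. Let $M=W/\sqrt d+C$, where the entries of $W$ have zero mean and unit variance, and fix $\max\{1,\rho\}<s<B$. Suppose that $\|C\|_2\le B$ and that the spectrum of $C$ lies in the disk of radius $\rho$, apart from a fixed number of eigenvalues with limits beyond radius $s$. The eigenvalues of $M$ beyond radius $s$ match those of $C$ in probability, for all such $C$ of rank at most $r$, if and only if
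\[
r-\frac{\log d}{2\log\beta}\to-\infty,\qquad \beta=\frac{B^2-\rho s}{B(s-\rho)}.
\]

We also treat deterministic perturbations of arbitrary rank. If the resolvent of $C$ has Frobenius norm at most $(1-c)\sqrt d$ and operator norm $o(\sqrt d)$, locally uniformly on an open set, then each compact subset is free of eigenvalues of $M$ with probability tending to one. For complex Gaussian entries and bounded $\|C\|_2$, this criterion is also necessary.
\end{abstract}
\end{frontmatter}

\section{Introduction}
The spectrum of a large $d\times d$ matrix with independent and identically distributed (i.i.d.) entries, of zero mean and variance $1/d$, fills the unit disk \cite{TV}. A perturbation of low rank and bounded norm leaves this picture intact, but it can place a few eigenvalues, called outliers, outside the disk. Outliers matter both for detecting signals in asymmetric noise and for the stability of random networks \cite{RA}. Tao \cite{Tao} proved that they converge to the eigenvalues of a deterministic perturbation of bounded rank and norm. Chen and Zhang \cite[Theorem 2.1]{CZ} extended this to random perturbations independent of the noise, again with bounded rank.

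We study two questions that arise when the rank is allowed to grow. The first concerns a given perturbation: which property of it keeps a region of the plane free of eigenvalues? We give a criterion in terms of two norms of its resolvent. It is sufficient for every entry distribution, and necessary for complex Gaussian entries and perturbations of bounded norm.

The second question concerns the worst case: what is the largest rank for which the theorem of \cite{Tao,CZ} remains true? We show that this rank is logarithmic in $d$, and we locate it within a bounded additive window for every entry distribution.

\paragraph{Article Structure.} The rest of this section describes the results, the techniques and the earlier work. Section~\ref{sec:criterion} presents the criterion, and Section~\ref{sec:rank} presents the rank thresholds together with the examples that attain them. Section~\ref{sec:missing} supplies the deferred proofs, and Section~\ref{sec:summary} concludes. Three elementary lemmas are in the appendix.

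\subsection{Perturbations of Arbitrary Rank}
Let $M=W/\sqrt d+C$, where the entries of $W$ are i.i.d.\ with zero mean and unit variance. Let $C$ be deterministic, with resolvent $R(z)=(zI-C)^{-1}$. Consider the following conditions on the compact subsets $K$ of an open set $\Omega$:
\begin{equation}\label{eq:criterion}
\limsup_{d\to\infty}\ \sup_{z\in K}\frac{\|R(z)\|_F^2}{d}<1,
\qquad
\lim_{d\to\infty}\ \sup_{z\in K}\frac{\|R(z)\|_2^2}{d}=0 .
\end{equation}
Our results on the first question are as follows.
\begin{enumerate}[(i)]
\item \textbf{Sufficiency.} Under \eqref{eq:criterion}, with probability tending to one, $M$ has no eigenvalue in $K$, and $M$ and $C$ have equally many eigenvalues in each component of $\CC\setminus K$. No bound on the rank or the norm of $C$ is needed, and no moment beyond the second.
\item \textbf{Necessity.} Let $W$ be complex Gaussian and let $\|C\|_2$ be bounded. If \eqref{eq:criterion} fails, then some compact subset of $\Omega$ contains an eigenvalue of $M$ with a probability that does not tend to zero.
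\end{enumerate}

\subsection{Application: The Sharp Rank Threshold}
The outlier theorem of \cite{CZ} assumes that $\|C\|_2\le B$, that $j$ eigenvalues of $C$ converge and have modulus at least $1+3\epsilon$, and that the others have modulus at most $1+\epsilon$. It concludes that $M$ has exactly $j$ eigenvalues beyond radius $1+2\epsilon$, with the same limits. In these terms our answer to the second question reads as follows. The formal version is Theorem~\ref{thm:rank}.

\begin{thm}[Rank threshold, informally]
Fix $\epsilon>0$, $B>1+2\epsilon$, and an entry distribution with zero mean and unit variance. Put
\[
r_*=\frac{\log d}{2\log\beta},\qquad
\beta=\frac{B^2-(1+\epsilon)(1+2\epsilon)}{B\epsilon}.
\]
The outlier theorem holds, in probability, for all such perturbations of rank at most $r=r_d$ if and only if $r-r_*\to-\infty$. If $r-r_*\to+\infty$, it fails for some of them with probability tending to one.
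\end{thm}

The extremal perturbation is far from normal. Normal perturbations, such as the model $U\Lambda U^*$ of \cite{CZ}, may have any rank $o(d)$. Theorem~\ref{thm:kappa} describes the range in between through the eigenvector condition number.

\paragraph{Comparison with the Well-Conditioned Case}
The closest result is due to Bordenave and Capitaine \cite{BC}. They allow $C$ to have full rank. They assume a fourth moment, bounded $\|C\|_2$, and a decomposition $C=C'+C''$ in which $C''$ has bounded rank and $C'$ has a \emph{bounded} resolvent on the region of interest. Outliers are then stable if $\det(zI-C)/\det(zI-C')$ stays away from zero on the boundary of the region. They also give examples, including a Jordan block, in which this ratio is very small and the outliers follow the zeros of a Gaussian analytic function. Our counterexample works by the same mechanism.

Criterion \eqref{eq:criterion} needs no decomposition and allows resolvents of any norm $o(\sqrt d)$, which is optimal by (ii). The limiting form of its Frobenius condition is familiar from the description of the bulk spectrum \cite{Kh,BC}. Here the norm is evaluated at finite $d$, where it also detects a vanishing fraction of small singular values of $zI-C$.

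\paragraph{Techniques}
For sufficiency we follow the characteristic polynomial method of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}, whose theorem is the case $C=0$. The tightness and truncation steps are theirs. The added ingredient is a trace estimate for $SW$, where $S$ is any matrix of bounded Frobenius norm and vanishing operator norm.

For necessity we examine a unit vector annihilated by all but one row of $zI-M$, in the singular bases of $zI-C$. If there are no eigenvalues near $z$, Montel's theorem leads to a lower bound on the second moment of each coordinate of this vector. Summing these bounds gives the Frobenius condition.

For the rank threshold we reduce the eigenvalue equation to a comparison between a Blaschke product and noise of size $d^{-1/2}$. Blaschke products and triangular model matrices are known to govern the resolvents of contractions \cite{DS,Sz}, and we borrow this idea.

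\paragraph{Related Work}
Bounded-rank perturbations have been studied for elliptic matrices \cite{OR}, under weaker moment assumptions \cite{Han}, and recently for Ginibre and other invariant ensembles \cite{DFT,BP}. A Jordan block of fixed size $p$ makes outliers fluctuate at scale $d^{-1/(2p)}$ \cite{BR,Raj}. This suggests a transition at logarithmic rank, but gives no bound uniform over perturbations of growing rank. Jordan and Toeplitz matrices have been analyzed with vanishing noise \cite{DH,BZ} and with noise of order one \cite{BCC}. We know of no earlier necessary and sufficient condition covering all deterministic perturbations of bounded norm.

\subsection{Notation}
We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\adj$ for the adjugate. Eigenvalues $\lambda_1(X),\lambda_2(X),\dots$ are counted with algebraic multiplicity and ordered by decreasing modulus, and $e_l(X)$ is their $l$-th elementary symmetric function. Limits are taken as $d\to\infty$, and w.h.p.\ means with probability tending to one. We write $X_d=O_P(1)$ if $\lim_{a\to\infty}\limsup_d\PP(|X_d|>a)=0$, and $X_d=o_P(1)$ if $X_d\to0$ in probability. The standard complex Gaussian law is $\mathcal{CN}(0,1)$. The letter $c$ denotes positive constants independent of $d$.

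\section{i.i.d.\ Matrices with Arbitrary Perturbations}\label{sec:criterion}
This section states both directions of the criterion and derives each from one main lemma. Those two lemmas are proved in Section~\ref{sec:missing}.

\begin{defn}[i.i.d.\ matrix]
A $d\times d$ matrix $W$ is an i.i.d.\ matrix if its entries are independent copies of a fixed complex random variable $\xi$ with $\E\xi=0$ and $\E|\xi|^2=1$. We always write
\[
G=W/\sqrt d,\qquad M=G+C,\qquad R(z)=(zI-C)^{-1}.
\]
\end{defn}

\begin{defn}[Subcritical perturbation]
A deterministic sequence $C=C_d$ is subcritical on an open set $\Omega\subset\CC$ if every compact $K\subset\Omega$ contains no eigenvalue of $C$ for large $d$ and satisfies \eqref{eq:criterion}.
\end{defn}

\begin{thm}[Sufficiency]\label{thm:suff}
Let $W$ be an i.i.d.\ matrix and let $C$ be subcritical on $\Omega$. For every compact $K\subset\Omega$,
\begin{equation}\label{eq:detlower}
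\sup_{z\in K,\ |t|\le1}\big|\det(I-tR(z)G)\big|^{-1}=O_P(1).
\end{equation}
Consequently, w.h.p.\ $M$ has no eigenvalue in $K$, and every connected component of $\CC\setminus K$ contains equally many eigenvalues of $M$ and of $C$.
\end{thm}

\begin{thm}[Necessity]\label{thm:nec}
Let $\xi\sim\mathcal{CN}(0,1)$, let $C$ be deterministic with $\|C\|_2\le B$ for a fixed $B$, and let $\Omega$ be open. Suppose that every compact $K\subset\Omega$ is w.h.p.\ free of eigenvalues of $M$. Then $C$ is subcritical on $\Omega$.
\end{thm}

Together the theorems show that complex Gaussian noise is the worst case for bounded $C$. If it keeps the compact subsets of $\Omega$ free of eigenvalues, then so does every i.i.d.\ noise.

\subsection{Proof Roadmap of Theorem~\ref{thm:suff}}
We need a second moment bound for the determinant and a bound on traces.

\begin{lemma}\label{lem:second}
For deterministic $S$, the quantity $e_l(SW)$ is a linear combination of products of $l$ distinct entries of $W$, and the squared moduli of the coefficients sum to at most $\|S\|_F^{2l}$. If $\|S\|_F<1$, then
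\[
\E|\det(I-SW)|^2\le(1-\|S\|_F^2)^{-1}.
\]
\end{lemma}
\begin{proof}
By the Cauchy--Binet formula,
\[
e_l(SW)=\sum_{|I|=|J|=l}\det S_{I,J}\,\det W_{J,I}.
\]
Each minor of $W$ has $l!$ monomials, and different minors share none. The sum in question is thus $l!\,e_l(SS^*)\le(\tr SS^*)^l$. Products over different sets of entries are orthonormal, and $\det(I-SW)=\sum_l(-1)^le_l(SW)$.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $S=S_d$ be deterministic with $\|S\|_F\le q\le1$ and $\|S\|_2\to0$, and fix $k\ge1$. Every subsequential limit in law $a$ of $\tr\big((SW)^k\big)$ satisfies $\E|a|^2\le4k^2q^{2k}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
By a finite covering, it suffices to prove \eqref{eq:detlower} when $K$ lies in an open disk $\Delta$ with closure in $\Omega$. Put $S(z)=R(z)/\sqrt d$. There is $q\in(0,1)$ with $\|S(z)\|_F\le q$ on $\Delta$ for large $d$. Consider
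\[
F_d(z,t)=\det(I-tS(z)W)\qquad\text{on }\ \mathcal D=\Delta\times\{|t|<1/q\}.
\]
By Lemma~\ref{lem:second}, $\E|F_d|^2$ is locally bounded on $\mathcal D$, uniformly in $d$. The mean value inequality and Montel's theorem show that $(F_d)$ is tight for locally uniform convergence.

Let $F$ be a subsequential limit in law. Since $F(z,0)=1$, we can write
\begin{equation}\label{eq:exp}
F(z,t)=\exp\Big(-\sum_{k\ge1}a_k(z)\frac{t^k}{k}\Big)
\end{equation}
for small $t$. By Newton's identities, $a_k(z)$ is a fixed polynomial in the Taylor coefficients of $F(z,\cdot)$ up to order $k$. It is therefore holomorphic in $z$, and it is a limit in law of $\tr\big((S(z)W)^k\big)$.

Lemma~\ref{lem:trace} and the mean value inequality give $\E\sup_{K'}|a_k|\le c\,kq^k$ for each compact $K'\subset\Delta$, with $c$ independent of $k$. So the series in \eqref{eq:exp} converges locally uniformly on $\mathcal D$ almost surely. By the identity theorem, \eqref{eq:exp} holds on all of $\mathcal D$, and $F$ has no zero. Thus every subsequential limit in law of $\min_{K\times\{|t|\le1\}}|F_d|$ is almost surely positive, which is \eqref{eq:detlower}.

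Finally, $\det(zI-C-tG)=\det(zI-C)\det(I-tR(z)G)$. Hence w.h.p.\ no matrix $C+tG$ with $0\le t\le1$ has an eigenvalue in $K$. The eigenvalues move continuously with $t$, so their number in each component of $\CC\setminus K$ is constant.
\end{proof}

\subsection{Proof Roadmap of Theorem~\ref{thm:nec}}\label{sec:necroad}
Fix a compact $K\subset\Omega$ and $\eta>0$ such that the closed $\eta$-neighborhood $K_\eta$ lies in $\Omega$. For $z_0\in K$, take a singular value decomposition $z_0I-C=P\diag(\sigma_i)Q^*$. Then
\begin{equation}\label{eq:pencil}
P^*\big((z_0+\zeta)I-M\big)Q=H+\zeta V,\qquad H=\diag(\sigma_i)+\widetilde G,
\end{equation}
where $V=P^*Q$ is unitary and $\widetilde G=-P^*GQ$ has the law of $G$.

Let $n^{(i)}$ be a unit vector annihilated by all rows of $H$ except the $i$-th. It is almost surely unique up to a phase. Put
\[
m_i=\sqrt d\,\sigma_i\,|n^{(i)}_i| .
\]
When row $i$ is applied to $n^{(i)}$, this number compares the deterministic part of the result with the noise. The main lemma says that the noise must be negligible.

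\begin{lemma}\label{lem:row}
Under the assumptions of Theorem~\ref{thm:nec}, for every $a>0$ we have $\PP(m_i\le a)\to0$, uniformly in $i$ and in $z_0\in K$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Since $m_i\le\sqrt d\sigma_i$, the lemma gives $\sqrt d\min_i\sigma_i\to\infty$ uniformly on $K$. So $K$ eventually contains no eigenvalue of $C$, and the second condition in \eqref{eq:criterion} holds.

For the first condition, let $n=n^{(1)}$ and fix $i\ne1$. Condition on the rows of $H$ other than $1$ and $i$. Their common kernel is almost surely a plane, which contains both $n$ and $n^{(i)}$. Choose an orthonormal basis $x,y$ of this plane with $x_i\ge0$ and $y_i=0$. Then $m:=\sqrt d\sigma_ix_i\ge m_i$.

If $h_i$ is the $i$-th row of $H$, then $\sqrt d\,h_ix=m+g_1$ and $\sqrt d\,h_iy=g_2$, where $g_1,g_2$ are conditionally independent $\mathcal{CN}(0,1)$ variables. As $h_in=0$, the vector $n$ is proportional to $g_2x-(m+g_1)y$. Therefore
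\[
d\sigma_i^2|n_i|^2=\frac{m^2|g_2|^2}{|g_2|^2+|m+g_1|^2}.
\]
The conditional expectation of the right side is a fixed nonnegative function of $m$. By Fatou's lemma, its lower limit as $m\to\infty$ is at least $1$. Lemma~\ref{lem:row} now gives
\[
\E|n_i|^2\ge\frac{1-o(1)}{d\sigma_i^2},
\]
uniformly in $i\neq 1$ and $z_0$. We sum over $i\ne1$ and use $\|n\|_2=1$ and $1/(d\sigma_1^2)\to0$. This yields $\sup_K\|R\|_F^2/d\le1+o(1)$.

To make the inequality strict, apply it to the compact set $K_\eta$. Parseval's identity for $R(z_0+\zeta)=\sum_{k\ge0}(-\zeta)^kR(z_0)^{k+1}$ on $|\zeta|=\eta$ gives
\[
1+o(1)\ge\frac{\|R(z_0)\|_F^2+\eta^2\|R(z_0)^2\|_F^2}{d}
\ge\frac{\|R(z_0)\|_F^2}{d}+\frac{\eta^2}{(|z_0|+B)^4}.\qedhere
\]
\end{proof}

\section{Application: Sharp Rank Thresholds}\label{sec:rank}
We now turn to the worst perturbation of a given rank. After stating the theorem, we reduce the eigenvalue equation to a scalar one and read off both directions from it. We then consider perturbations with a bound on the eigenvector condition number.

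\subsection{The Setting and the Main Theorem}
Fix $\rho\ge0$ and $s,B$ with $\max\{1,\rho\}<s<B$. Put
\[
\beta=\frac{B^2-\rho s}{B(s-\rho)}>1,\qquad r_*=\frac{\log d}{2\log\beta}.
\]
The setting of \cite[Theorem 2.1]{CZ} corresponds to $\rho=1+\epsilon$ and $s=1+2\epsilon$.

\begin{defn}
A sequence $C=C_d$, independent of $W$, is admissible if $\|C\|_2\le B$ and, for some fixed $j\ge0$, we have $|\lambda_{j+1}(C)|\le\rho$ and $\lambda_i(C)\to\lambda_i$ in probability for $i\le j$, where the $\lambda_i$ are constants with $|\lambda_i|>s$.

Its outliers are stable if w.h.p.\ $M$ has exactly $j$ eigenvalues in $\{|z|\ge s\}$, and these, suitably labeled, converge in probability to $\lambda_1,\dots,\lambda_j$.
\end{defn}

\begin{thm}\label{thm:rank}
Let $W$ be an i.i.d.\ matrix and let $r=r_d$ be positive integers.
\begin{enumerate}[(i)]
\item If $r-r_*\to-\infty$, every admissible $C$ of rank at most $r$ has stable outliers.
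\item Otherwise there are real deterministic matrices $C$ of rank at most $r$, with $\|C\|_2\le B$ and $|\lambda_1(C)|\le\rho$, such that
\[
\limsup_{d\to\infty}\PP(|\lambda_1(M)|>s)>0 .
\]
If $r-r_*\to+\infty$, they can be chosen so that this probability tends to one.
\end{enumerate}
\end{thm}

\begin{remark}
Suppose that $r/\log d\to\theta\in(0,\infty)$. Solving for $s$, the largest limiting spectral radius of $M$ over perturbations of rank at most $r$, norm at most $B$ and spectral radius at most $\rho$ is
\[
\max\Big\{1,\ B\,\frac{\rho+Be^{-1/(2\theta)}}{B+\rho e^{-1/(2\theta)}}\Big\}.
\]
It tends to $B$ as $\theta\to\infty$, even for nilpotent perturbations.
\end{remark}

In proving stability we may take $C$ deterministic. Indeed, every subsequence has a further subsequence along which the $\lambda_i(C)$ converge almost surely. Along it we condition on the perturbations and use dominated convergence.

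\subsection{Proof Roadmap: Reduction}
Fix $1<s_0<s_1<s<s_2<s_3<B$, and let $\mathcal A=\{s_1\le|z|\le s_2\}$ and $\mathcal A'=\{s_0<|z|<s_3\}$. Theorem~\ref{thm:suff} with $C=0$ shows that w.h.p.\ $G$ has no eigenvalue in $\{|z|\ge s_1\}$. We work on this event and put
\[
A(z)=G(zI-G)^{-1},\qquad\text{so that}\qquad (zI-G)^{-1}=\frac{I+A(z)}{z}.
\]

\begin{lemma}\label{lem:iso}
Let $(Q_a)$ be a finite family, depending on $d$, of deterministic holomorphic matrix functions on $\mathcal A'$ with $\sum_a\|Q_a(z)\|_F^2\le1$. Then, uniformly over such families,
\[
\sup_{z\in\mathcal A}\sum_a\big|\tr\big(Q_a(z)A(z)\big)\big|^2=O_P(1/d).
\]
\end{lemma}

Let $C$ be deterministic and admissible, of rank at most $r=O(\log d)$. Let $U$ be a $d\times r$ matrix with orthonormal columns whose span contains the range of $C$. Define
\[
T=U^*CU,\qquad E(z)=U^*CA(z)U .
\]
The eigenvalues of $C$ are the eigenvalues $t_1,\dots,t_r$ of $T$ together with $d-r$ zeros. As in \cite{Tao,CZ}, Sylvester's determinant identity gives
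\begin{equation}\label{eq:sylvester}
\det(zI-M)=z^{-r}\det(zI-G)\,\det\big(zI-T-E(z)\big),\qquad |z|\ge s_1 .
\end{equation}
To control the last factor uniformly in $r$, we set $N(z)=BI-zT^*/B$ and
\[
\mathcal B(z)=\frac{\det(zI-T)}{\det N(z)}=\prod_{i=1}^r\frac{B(z-t_i)}{B^2-\bar t_iz},
\qquad
\Gamma(z)=\frac{\adj(zI-T)}{\det N(z)} .
\]
Both functions are holomorphic for $|z|<B$.

\begin{prop}\label{prop:reduction}
The norm $\|\Gamma\|_F$ is bounded on $\mathcal A'$, uniformly in $d$. The holomorphic function $\Xi$ defined on $\mathcal A$ by
\begin{equation}\label{eq:scalar}
\frac{\det(zI-T-E(z))}{\det N(z)}=\mathcal B(z)-\frac{\Xi(z)}{\sqrt d}
\end{equation}
satisfies $\sup_{\mathcal A}|\Xi|=O_P(1)$ and $\sup_{\mathcal A}|\Xi-\sqrt d\tr(\Gamma E)|=o_P(1)$. These bounds are uniform in $U$.
\end{prop}

The lemma and the proposition are proved in Section~\ref{sec:missing}. By \eqref{eq:sylvester} and \eqref{eq:scalar}, the eigenvalues of $M$ in $\mathcal A$ are the solutions of $\sqrt d\,\mathcal B=\Xi$.

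\subsection{Proof Roadmap: Below the Threshold}
\begin{proof}[Proof of Theorem~\ref{thm:rank}(i)]
For $|z|=s$ and $|t|\le\rho$,
\[
\left|\frac{B(z-t)}{B^2-\bar tz}\right|\ge\frac{B(s-|t|)}{B^2-s|t|}\ge\frac1\beta .
\]
The remaining $j$ factors of $\mathcal B$ stay away from zero on this circle. Hence $\sqrt d|\mathcal B|\ge c\beta^{r_*-r}\to\infty$ there. By Proposition~\ref{prop:reduction},
\[
\Phi(z):=\frac{\det(zI-T-E(z))}{\det(zI-T)}=1+o_P(1)\qquad\text{uniformly on }|z|=s .
\]
Let $p(z)=\prod_{i\le j}(1-\lambda_i(C)/z)$. The function $p\,(\Phi-1)$ is holomorphic on $\{|z|\ge s\}$ and vanishes at infinity. By the maximum principle it is $o_P(1)$ uniformly on that set. Thus $p\Phi$ converges uniformly there, in probability, to $\prod_{i\le j}(1-\lambda_i/z)$. By \eqref{eq:sylvester}, the zeros of $p\Phi$ in $\{|z|\ge s\}$ are exactly the eigenvalues of $M$ in that set, with multiplicity. Rouch\'e's theorem completes the proof.
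\end{proof}

\subsection{Proof Roadmap: The Extremal Example}
Consider the M\"obius map $b$ and its inverse $f$,
\[
b(z)=\frac{B(z-\rho)}{B^2-\rho z},\qquad f(\zeta)=\frac{B(B\zeta+\rho)}{B+\rho\zeta},
\]
and note that $b(s)=1/\beta$. Let $J$ be the $r\times r$ matrix with ones on the superdiagonal and zeros elsewhere. Our example is
\[
C=UTU^{\top},\qquad T=f(J),
\]
where $U=(u_1,\dots,u_r)$ is uniform among real $d\times r$ matrices with orthonormal columns and independent of $W$. The matrix $T$ is real and upper triangular with diagonal entries $\rho$. Lemma~\ref{lem:mobius} gives $\|T\|_2\le B$. Here $\mathcal B=b^r$.

\begin{lemma}\label{lem:anti}
In this example, if $r\to\infty$ and $r=O(\log d)$, then $1/|\Xi(s)|=O_P(1)$, and $\liminf_d\PP(|\Xi(s)|\ge a)>0$ for every $a>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rank}(ii)]
Pass to a subsequence on which $r-r_*$ is bounded below, keeping the whole sequence if $r-r_*\to+\infty$. Off this subsequence take $C=0$. Replace $r$ by $\min\{r,\lfloor r_*+\log\log d\rfloor\}$, which preserves both properties.

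Put $\Lambda=\beta^{r-r_*}\Xi(s)$ and let $\ell$ be its principal logarithm. By Proposition~\ref{prop:reduction} and Lemma~\ref{lem:anti}, $|\ell|=O_P(\log\log d)$. For $|w-\ell|\le1$ set
\[
z(w)=f\big(\beta^{-1}e^{w/r}\big)=s+\frac{f'(1/\beta)}{\beta}\,\frac wr+O\Big(\frac{|w|^2}{r^2}\Big).
\]
In this variable the eigenvalue equation $\sqrt d\,b(z)^r=\Xi(z)$ becomes
\[
e^{w-\ell}=\Xi(z(w))/\Xi(s).
\]
Cauchy's estimate gives $\Xi'=O_P(1)$ uniformly near $s$, so the right side is $1+o_P(1)$ uniformly in $w$. By Rouch\'e's theorem, w.h.p.\ there is a solution with $|w-\ell|<1$.

On the event $|\Lambda|\ge e^2$, this solution has $\re w\ge1$. Since $f'(1/\beta)>0$ and $|w|^2/r=o_P(1)$, it then satisfies $\re z(w)>s$, outside an event of vanishing probability. Therefore
\[
\PP(|\lambda_1(M)|>s)\ge\PP\big(|\Xi(s)|\ge e^2\beta^{r_*-r}\big)-o(1).
\]
By Lemma~\ref{lem:anti}, the right side has a positive lower limit, and it tends to one if $r-r_*\to+\infty$. To make $C$ deterministic, fix for each $d$ a value of $U$ whose conditional probability is at least the average.
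\end{proof}

\subsection{Perturbations with a Given Condition Number}
We say that $C$ has condition number at most $\kappa$ if $C=\Sigma D\Sigma^{-1}$ with $D$ diagonal and $\|\Sigma\|_2\|\Sigma^{-1}\|_2\le\kappa$. The criterion identifies the exponent in the trade-off between rank and condition number.

\begin{thm}\label{thm:kappa}
Let $\rho>0$ and $\omega=\log(B/s)/\log(B/\rho)$. Let $1\le r\le d$ and $\kappa\ge1$ depend on $d$.
\begin{enumerate}[(i)]
\item Let $W$ be an i.i.d.\ matrix. If $r\kappa^{2\omega'}=o(d)$ for some fixed $\omega'>\omega$, then every admissible $C$ of rank at most $r$ and condition number at most $\kappa$ has stable outliers.
\item Let $\xi\sim\mathcal{CN}(0,1)$, $r/\log d\to\infty$ and $\kappa\to\infty$. If $r\kappa^{2\omega'}\ge d$ for some fixed $\omega'\in(0,\omega)$, then some such $C$ has $|\lambda_1(C)|\le\rho$ and $\limsup_d\PP(|\lambda_1(M)|>s)>0$.
\end{enumerate}
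\end{thm}

\begin{proof}
(i) Choose $\rho<\rho'<s'<s$ and $B'>B$ with $s'>1$ and
\[
\log(B'/s')/\log(B'/\rho')\le\omega'.
\]
We have $\|R\|_2=O(\kappa)$ on $|z|=\rho'$ and $\|R\|_2=O(1)$ on $|z|\ge B'$. The function $R(z)\prod_{i\le j}(z-\lambda_i(C))$ is holomorphic for $|z|>\rho$. The three circles theorem therefore gives $\|R\|_2=O(\kappa^{\omega'})$ on compact subsets of $\Omega=\{|z|>s'\}\setminus\{\lambda_1,\dots,\lambda_j\}$.

The matrix $R(z)-I/z=CR(z)/z$ has rank at most $r$. Its Frobenius norm is thus $o(\sqrt d)$ on those sets, and $C$ is subcritical on $\Omega$. Apply Theorem~\ref{thm:suff}, with $K$ the union of the circle $|z|=s$ and arbitrarily small circles around the $\lambda_i$.

(ii) We may decrease $\kappa$ so that $\kappa\le d^{1/(2\omega')}$. Put $k=1+\lfloor\log\kappa/\log(B/\rho)\rfloor$, so that $k=o(r)$. Let $T_0$ be the $k\times k$ cyclic shift with weights $B,\dots,B,\rho^kB^{1-k}$. It is conjugate to $\rho$ times a cyclic permutation by the matrix $\diag((B/\rho)^{i-1})$, whose entries lie in $[1,\kappa]$.

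Let $C$ consist of $\lfloor r/k\rfloor$ copies of $T_0$, padded with zeros. It has the required rank, norm, spectral radius and condition number. One entry of $(zI-T_0)^{-1}$ equals $B^{k-1}/(z^k-\rho^k)$. Choose a real $z>s$ with $\omega'':=\log(B/z)/\log(B/\rho)>\omega'$. Then
\[
\frac{\|R(z)\|_F^2}{d}\ge\frac{\lfloor r/k\rfloor\,\kappa^{2\omega''}}{B^2d}
\ge\frac{c\,\kappa^{2(\omega''-\omega')}}{k}\to\infty .
\]
So $C$ is not subcritical on $\{|z|>s\}$, and Theorem~\ref{thm:nec} gives the claim.
\end{proof}

\section{Missing Proofs}\label{sec:missing}

\subsection{Proof of Lemma~\ref{lem:trace}}
Put $\delta=\|S\|_2$, and suppose first that $\xi$ is bounded. Let $\gamma$ be the permutation $(1\,\cdots\,k)(k+1\,\cdots\,2k)$. Then
\[
\big|\tr\big((SW)^k\big)\big|^2=\sum_{(i_l),(j_l)}\ \prod_{l=1}^{2k}W^{(l)}_{i_lj_l}\,S^{(l)}_{j_li_{\gamma(l)}},
\]
where the superscript denotes complex conjugation when $l>k$ and has no effect otherwise.

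By the moment--cumulant formula and independence, the expectation equals $\sum_\pi c_\pi Z_\pi$. Here $\pi$ runs over the partitions of $\{1,\dots,2k\}$ without singletons. The coefficient $c_\pi$ is a product of joint cumulants of $\xi$ and $\bar\xi$. It is independent of $d$, and $|c_\pi|\le1$ if $\pi$ is a pairing. The factor $Z_\pi$ is the sum of $\prod_lS^{(l)}_{j_li_{\gamma(l)}}$ over all indices for which $(i_l,j_l)$ is constant on each block.

We view $Z_\pi$ as a sum over labelings of a bipartite multigraph. Each block gives an $i$-vertex and a $j$-vertex, both of degree equal to the size of the block. Edge $l$ joins the $j$-vertex of the block of $l$ to the $i$-vertex of the block of $\gamma(l)$.

\paragraph{Case 1: some block has at least three elements.}
Sum out the vertices one at a time, using
\[
\sum_x\prod_e|f_e(x)|\le\prod_e\|f_e\|_2,
\]
which holds for two or more factors. Once one endpoint of an edge is summed out, its weight becomes the norm of a row or a column of $S$. Once both are, it becomes $\|S\|_F\le1$. Leave a vertex of degree at least three for last. Bound one of its factors by $\delta$ and apply the inequality to the others. This gives $|Z_\pi|\le\delta\to0$.

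\paragraph{Case 2: $\pi$ is a pairing.}
The graph is a union of even cycles, and $Z_\pi$ is a product of traces of words in $S,S^\top,\bar S,S^*$. A word of length $m\ge2$ has trace of modulus at most $q^2\delta^{m-2}$. So $Z_\pi\to0$ unless every cycle has length two, in which case $|Z_\pi|\le q^{2k}$.

Regard $\pi$ as an involution. The edges $l$ and $\pi(l)$ share their $j$-vertex. They share their $i$-vertex exactly when $\pi\gamma(l)=\gamma\pi(l)$. Thus all cycles have length two only if $\pi$ commutes with $\gamma$. Such a $\pi$ is determined by $\pi(1)$ and $\pi(k+1)$, so there are at most $4k^2$ of them. We conclude that
\begin{equation}\label{eq:bounded}
\limsup_d\ \E\big|\tr\big((SW)^k\big)\big|^2\le4k^2q^{2k}.
\end{equation}

\paragraph{Truncation.}
For general $\xi$, let $\xi_L$ be $\xi\mathbf 1_{\{|\xi|\le L\}}$, centered and scaled to unit variance, and form $W_L$ entrywise from $W$. Then $\theta_L=\E[\xi\bar\xi_L]\to1$ as $L\to\infty$. The expansion in Lemma~\ref{lem:second} gives
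\[
\E|e_l(SW)|^2\le1,\qquad \E|e_l(SW)-e_l(SW_L)|^2\le2(1-\re\theta_L^{\,l}).
\]
The trace of the $k$-th power is a fixed polynomial in $e_1,\dots,e_k$. Hence the traces for $W$ and $W_L$ differ by a quantity tending to zero in probability as $L\to\infty$, uniformly in $d$. Applying \eqref{eq:bounded} to $W_L$ gives $\E\min\{|a|^2,h\}\le4k^2q^{2k}$ for every $h>0$. Let $h\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:row}}
Let $H_-$ and $V_-$ be the matrices in \eqref{eq:pencil} with row $i$ deleted, and let $v_i$ be the $i$-th row of $V$. Put $L=\max_K|z|+B+3$. Since $\|G\|_2\le3$ w.h.p.\ for Gaussian entries, $\PP(\|H_-\|_2>L)\to0$ uniformly in $i$ and $z_0$. Condition on a value of $H_-$ of full rank with $\|H_-\|_2\le L$ and $m_i\le a$, and write $n=n^{(i)}$.

The equations
\[
(H_-+\zeta V_-)\,n(\zeta)=0,\qquad n^*n(\zeta)=1
\]
define a rational vector function with $n(0)=n$. Its derivative $n'$ at $0$ satisfies $n^*n'=0$ and $H_-n'=-V_-n$.

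Decompose the $i$-th row of $\sqrt d\,\widetilde G$ as $gn^*+w$, where $wn=0$. Then $g\sim\mathcal{CN}(0,1)$ is independent of $w$. Define
\[
\phi(\zeta)=\sqrt d\,\sigma_i\,n_i(\zeta)+\sqrt d\,\zeta\,v_in(\zeta)+w\,n(\zeta).
\]
This rational function does not depend on $g$, and $|\phi(0)|=m_i\le a$. If $\phi(\zeta)=-g$ and $\zeta$ is not a pole of $n(\cdot)$, then $(H+\zeta V)n(\zeta)=0$, so $z_0+\zeta$ is an eigenvalue of $M$.

We claim that $|\phi'(0)|\ge1/(8L)$ with conditional probability at least $3/4$. The variable $\phi'(0)$ is complex Gaussian with mean $\sqrt d(\sigma_in'_i+v_in)$ and variance $\|n'\|_2^2$. If $\|n'\|_2\ge1/(4L)$, its density is at most $16L^2/\pi$, and the claim follows. Otherwise $\|V_-n\|_2\le1/4$, so $|v_in|\ge3/4$ because $V$ is unitary. Also $\sigma_i|n'_i|\le1/4$. The mean then has modulus at least $1/2$ and the variance is at most $1/144$, so Chebyshev's inequality gives the claim.

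Fix $w$ with $|\phi'(0)|\ge1/(8L)$. Let $c_0$ be the constant of Lemma~\ref{lem:montel} and put $\tau=\eta/(16Lc_0)$. That lemma applies to $\psi(\zeta)=(\phi(\eta\zeta)-\phi(0))/\tau$. It shows that $\phi(\{|\zeta|<\eta\})$ contains a disk of radius $\tau/4$ lying within distance $a+4\tau$ of the origin. The variable $-g$ falls in this disk with probability at least $(\tau/4)^2e^{-(a+4\tau)^2}$. The poles of $n(\cdot)$ exclude only finitely many values of $g$. Hence
\[
\PP(M\text{ has an eigenvalue in }K_\eta)\ge
\frac{3\tau^2}{64}\,e^{-(a+4\tau)^2}\ \PP(m_i\le a,\ \|H_-\|_2\le L).
\]
The left side tends to zero by assumption and does not depend on $i$ or $z_0$. \qed

\subsection{Proof of Lemma~\ref{lem:iso}}
Put $D(z)=\det(I-G/z)$. For any matrix $Q\neq0$,
\[
D(z)\tr(QA(z))=-\frac{\partial}{\partial t}\Big|_{t=0}\det\Big(I-\frac{I+tQ}{z\sqrt d}\,W\Big).
\]
Write $s_0=1+2\eta$. If $|z|>s_0$ and $|t|=\eta\sqrt d/\|Q\|_F$, the matrix multiplying $W$ has Frobenius norm at most $(1+\eta)/(1+2\eta)$. Cauchy's formula in $t$ and Lemma~\ref{lem:second} give
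\[
\E|D(z)\tr(QA(z))|^2\le c\,\|Q\|_F^2/d .
\]
The functions $D\tr(Q_aA)$ extend holomorphically to $\mathcal A'$. The mean value inequality then gives $\E\sup_{\mathcal A}\sum_a|D\tr(Q_aA)|^2\le c/d$. Finally, $\sup_{\mathcal A}1/|D|=O_P(1)$ by \eqref{eq:detlower} with $C=0$. \qed

\subsection{Proof of Proposition~\ref{prop:reduction}}
On $\mathcal A'$ we have $\|N^{-1}\|_2\le1/(B-s_3)$. By Lemma~\ref{lem:mobius}, the matrix
\[
\Theta=(zI-T)(N(z)^*)^{-1}
\]
is a contraction, and $|\det\Theta|=|\mathcal B(z)|$. Its singular values $\theta_1,\dots,\theta_r\in[0,1]$ satisfy
\[
\|\adj\Theta\|_F\le\sum_i\prod_{l\ne i}\theta_l\le1+(r-1)\prod_l\theta_l .
\]
The second inequality holds at the vertices of $[0,1]^r$, and both of its sides are affine in each variable.

Every factor of $\mathcal B$ has modulus at most one on $\mathcal A'$. The $r-j$ factors with $|t_i|\le\rho$ have modulus at most a fixed constant below one. So $r|\mathcal B|$ is bounded, and so is
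\[
\|\Gamma\|_F=\|(N^*)^{-1}\adj\Theta\|_F .
\]

We apply Lemma~\ref{lem:iso} twice, after rescaling. The single function $Q=U\Gamma U^*C$ gives $\sup_{\mathcal A}|\tr(\Gamma E)|=O_P(d^{-1/2})$. Each of the $r^2$ entries of $E$ has the form $\tr(QA)$ with $\|Q\|_F\le B$, so $\sup_{\mathcal A}\|E\|_F=O_P(r/\sqrt d)$.

Now expand the left side of \eqref{eq:scalar} as a polynomial in $E$. The terms of degree zero and one are $\mathcal B$ and $-\tr(\Gamma E)$. Up to a factor of modulus one, the polynomial equals $\det(\Theta-E(N^*)^{-1})$. Put $\varepsilon=\|E(N^*)^{-1}\|_2$. By multilinearity in the columns and Hadamard's inequality, the remaining terms total at most
\[
(1+\varepsilon)^r-1-r\varepsilon=O_P(r^4/d)=o_P(d^{-1/2}),
\]
uniformly on $\mathcal A$. Both claims about $\Xi$ follow. \qed

\subsection{Proof of Lemma~\ref{lem:anti}}
Write $A=A(s)$ and
\[
Y=\Gamma(s)T=\beta^{-r}\big(s(sI-T)^{-1}-I\big).
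\]
The matrix $Y$ is real, deterministic and upper triangular. Its norm is bounded by Proposition~\ref{prop:reduction}, and $Y_{rr}\to0$.

For $\zeta=b(s)$, the function $x\mapsto1/(f(\zeta)-f(x))$ equals $b'(s)/(\zeta-x)$ plus a constant. The $(1,r)$ entry of $(\zeta I-J)^{-1}$ is $\zeta^{-r}=\beta^r$. Therefore $Y_{1r}=s\,b'(s)>0$ for $r\ge2$.

Lemma~\ref{lem:iso}, applied conditionally on $U$, gives $u_r^\top Au_r=O_P(d^{-1/2})$ and $\|U^\top AU\|_F=o_P(1)$. By Proposition~\ref{prop:reduction},
\begin{equation}\label{eq:linear}
\Xi(s)=\sqrt d\sum_{i\le l}Y_{il}\,u_l^\top Au_i+o_P(1)=Z+\sqrt d\,u_r^\top y+o_P(1).
\end{equation}
Here $y$ is the projection of $Ax$ orthogonal to $u_1,\dots,u_{r-1}$, where $x=\sum_{i<r}Y_{ir}u_i$. Both $Z$ and $y$ are functions of $W,u_1,\dots,u_{r-1}$.

We next show that $1/\|y\|_2=O_P(1)$. By the circular law \cite{TV}, valid under zero mean and unit variance, the empirical spectral distribution of $G$ converges in probability to the uniform law on the unit disk. So w.h.p.\ at least $d/2$ eigenvalues $\lambda$ of $G$ satisfy $1/2\le|\lambda|\le1$. The eigenvalues of $A$ are $\lambda/(s-\lambda)$, and Schur's inequality gives $\|A\|_F^2\ge cd$ w.h.p.

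The vector $x$ has a uniform direction independent of $W$. Its length is deterministic, bounded, and at least $Y_{1r}$. Writing its direction as a normalized Gaussian vector and using Lemma~\ref{lem:ball}, we get $1/\|Ax\|_2=O_P(1)$. Moreover $\|Ax-y\|_2\le\|U^\top AU\|_F\|x\|_2=o_P(1)$, which proves the bound on $y$.

Condition on $W,u_1,\dots,u_{r-1}$. The real or the imaginary part of $y$ has a norm $\nu\ge\|y\|_2/\sqrt2$. The same part of $\sqrt d\,u_r^\top y$ has the law of $\nu X_d$, where $X_d$ is $\sqrt d$ times a coordinate of a uniform unit vector in $\mathbb R^{d-r+1}$. The variable $X_d$ is symmetric, has a uniformly bounded density for large $d$, and converges in law to $\mathcal N(0,1)$.

Thus, conditionally, $|Z+\sqrt d\,u_r^\top y|$ is at most $\varepsilon$ with probability at most $c\varepsilon/\nu$. It is at least $a+1$ with probability at least $\PP(X_d\ge(a+1)/\nu)$. Since $1/\nu=O_P(1)$, both claims follow from \eqref{eq:linear}. \qed

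\section{Summary}\label{sec:summary}
For perturbations of bounded norm, the outlier theorem of \cite{Tao,CZ} extends, in probability and under a second moment alone, to rank $r$ exactly when $r-r_*\to-\infty$. A M\"obius image of a single Jordan block attains this threshold for every entry distribution. For perturbations of any rank, criterion \eqref{eq:criterion} excludes eigenvalues from a region, and for complex Gaussian noise and bounded perturbations it is also necessary. We have not proved its necessity for other entry distributions, and leave this as an open question.

\appendix
\section{Technical Lemmas}
The following facts are classical. We include the short proofs.

\begin{lemma}\label{lem:mobius}
If $\|X\|_2\le1$ and $|a|<1$, then $\|(X-aI)(I-\bar aX)^{-1}\|_2\le1$.
\end{lemma}
\begin{proof}
For every vector $v$,
\[
\|(I-\bar aX)v\|_2^2-\|(X-aI)v\|_2^2=(1-|a|^2)(\|v\|_2^2-\|Xv\|_2^2)\ge0.\qedhere
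\]
\end{proof}

\begin{lemma}\label{lem:montel}
There is an absolute constant $c_0>0$ with the following property. If $\psi$ is meromorphic on the unit disk, $\psi(0)=0$ and $|\psi'(0)|>c_0$, then the image of $\psi$ contains one of the disks $\{|w-k|\le1/4\}$, $k=1,2,3$.
\end{lemma}
\begin{proof}
Otherwise there are functions $\psi_n$ with $\psi_n(0)=0$ and $|\psi_n'(0)|\to\infty$, each omitting a point of each disk. Along a subsequence, the omitted points converge to three distinct limits. The M\"obius maps sending the omitted points to $0,1,\infty$ then converge to a M\"obius map. Meromorphic functions omitting $0,1,\infty$ form a normal family by Montel's theorem, so this subsequence of $(\psi_n)$ is normal too. Its spherical derivatives at $0$ are therefore bounded. They equal $|\psi_n'(0)|$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:ball}
If $A\neq0$ is a complex matrix and $g$ is a standard real Gaussian vector, then $\PP(\|Ag\|_2^2\le\varepsilon\|A\|_F^2)\le\sqrt{e\varepsilon}$ for all $\varepsilon>0$.
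\end{lemma}
\begin{proof}
The ratio $\|Ag\|_2^2/\|A\|_F^2$ has the law of $\sum_i\mu_ig_i^2$, with $\mu_i\ge0$ and $\sum_i\mu_i=1$. Its Laplace transform at $t>0$ is $\prod_i(1+2t\mu_i)^{-1/2}\le(1+2t)^{-1/2}$. Apply Markov's inequality with $t=1/(2\varepsilon)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BZ} A.~Basak and O.~Zeitouni. Outliers of random perturbations of Toeplitz matrices with finite symbols. \emph{Probab. Theory Related Fields}, 178, 2020.
\bibitem{BR} F.~Benaych-Georges and J.~Rochet. Outliers in the single ring theorem. \emph{Probab. Theory Related Fields}, 165, 2016.
\bibitem{BC} C.~Bordenave and M.~Capitaine. Outlier eigenvalues for deformed i.i.d.\ random matrices. \emph{Comm. Pure Appl. Math.}, 69, 2016.
\bibitem{BCC} C.~Bordenave, M.~Capitaine, and F.~Chapon. Outliers of perturbations of banded Toeplitz matrices. Preprint, 2024.
\bibitem{BCG} C.~Bordenave, D.~Chafa\"i, and D.~Garc\'ia-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields}, 182, 2022.
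\bibitem{BP} P.~Bousseyroux and M.~Potters. The eigenvalues and eigenvectors of finite-rank normal perturbations of large rotationally invariant non-Hermitian matrices. arXiv:2601.10427, 2026.
\bibitem{CZ} K.~Chen and Z.~Zhang. The empirical spectral distribution of i.i.d.\ random matrices with random perturbations. arXiv:2410.21919, 2024.
\bibitem{DH} E.~B. Davies and M.~Hager. Perturbations of Jordan matrices. \emph{J. Approx. Theory}, 156, 2009.
\bibitem{DS} E.~B. Davies and B.~Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. \emph{J. Approx. Theory}, 141, 2006.
\bibitem{DFT} G.~Dubach, A.~Fares, and L.~Thomas. On stability of outliers from the circular law. arXiv:2606.16609, 2026.
\bibitem{Han} Y.~Han. Finite rank perturbation of non-Hermitian random matrices: heavy tail and sparse regimes. Preprint, 2024.
\bibitem{Kh} B.~Khoruzhenko. Large-$N$ eigenvalue distribution of randomly perturbed asymmetric matrices. \emph{J. Phys. A}, 29, 1996.
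\bibitem{OR} S.~O'Rourke and D.~Renfrew. Low rank perturbations of large elliptic random matrices. \emph{Electron. J. Probab.}, 19, 2014.
\bibitem{Raj} A.~B. Rajagopalan. Outlier eigenvalue fluctuations of perturbed iid matrices. Preprint, 2015.
\bibitem{RA} K.~Rajan and L.~F. Abbott. Eigenvalue spectra of random matrices for neural networks. \emph{Phys. Rev. Lett.}, 97, 2006.
\bibitem{Sz} O.~Szehr. Eigenvalue estimates for the resolvent of a non-normal matrix. \emph{J. Spectr. Theory}, 4, 2014.
\bibitem{Tao} T.~Tao. Outliers in the spectrum of iid matrices with bounded rank perturbations. \emph{Probab. Theory Related Fields}, 155, 2013.
\bibitem{TV} T.~Tao and V.~Vu. Random matrices: universality of ESDs and the circular law. With an appendix by M.~Krishnapur. \emph{Ann. Probab.}, 38, 2010.
\end{thebibliography}
\end{document}
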